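# On the slow growth law for polynomial depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when Bennett's slow growth law holds for polynomial time compression and lossless reductions. Call a sequence deep if every polynomial time predictor is beaten on it by another one, by a number of code bits that tends to infinity. Call a polynomial time reduction lossless if its output determines its input with polynomial delay. We show that no lossless reduction turns a shallow sequence into a deep one *if and only if* auxiliary-input one-way functions do not exist and promise-BPP equals promise-P. One fixed permutation of the bit positions is complete for this question. For infinitely-often depth with a logarithmic rate, we obtain the same equivalence assuming promise-BPP equals promise-P.

If one-way functions exist the law fails by a wide margin: an efficient random process produces, with probability one, a sequence on which every predictor is beaten by $n^{1-\epsilon}$ bits at almost every length $n$. For reductions that are not lossless the law fails unconditionally.

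## 1 Introduction

Bennett [2] proposed logical depth as a way to tell organized objects from those that are merely regular or merely random. An object is deep when its redundancy yields only gradually to computation, so that every time bounded description can be shortened by spending more time. The reason to regard depth as evidence of a long history is the *slow growth law*, according to which a fast process cannot make a deep object out of a shallow one. For Bennett's depth, and for the recursive depth of Lathrop and Lutz [11], the law holds for all truth-table reductions.

Several authors have looked for feasible versions of this theory [1, 6, 14, 15]. The basic depth of [1] keeps one unbounded observer. The polynomial time predictors of [6] do not see the past of the sequence, and the notion of [15] rests on time bounded Kolmogorov complexity. Moser's monotone polynomial depth [14] compares polynomial time observers that read the sequence and compress it.

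The slow growth law of [14, Theorem 4.3] covers a narrow class of reductions. They must preserve length up to $O(\log n)$, and they must be monotone injective, which allows them to be inverted by exhaustive search on $O(\log n)$ bits at a time. Even rearranging the bits inside blocks is excluded. This leaves open whether polynomial depth is a property of the information in a sequence or of the way it is written down.

In this paper we show that this question is equivalent to a question of complexity theory. We consider *lossless* reductions, in which each prefix of the source is determined by a polynomially longer prefix of the image. We do not require that it can be recovered efficiently. We measure the advantage of one observer over another in code bits and, like Bennett, ask that it tend to infinity. Our main result (Theorem 3.1) is the following.

> The slow growth law holds for all lossless reductions if and only if a deterministic polynomial time algorithm inverts every circuit on most inputs. Equivalently, auxiliary-input one-way functions do not exist and $\mathsf{prBPP}=\mathsf{prP}$.

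So the law is true if $\mathsf P=\mathsf{NP}$, and by [19] it implies $\mathsf P=\mathsf{BPP}=\mathsf{SZK}$. It holds for all lossless reductions as soon as it holds for one explicit permutation of the bit positions. We also prove three complementary results.

- For infinitely-often depth with a logarithmic rate, and assuming $\mathsf{prBPP}=\mathsf{prP}$, the law for lossless reductions holds exactly when there are no auxiliary-input one-way functions (Theorem 3.2).
- If ordinary one-way functions exist, an efficient random process creates depth $n^{1-\epsilon}$ at almost every length (Theorem 5.1). Under this assumption the law of [14], with its original definition of depth, does not extend to permutations (Corollary 5.1).
- Without losslessness the law is false. The even bits of a shallow sequence can form a deep sequence (Theorem 7.1).

One-way functions are known to separate efficient observers from unbounded ones. They break time bounded symmetry of information [12, 8], separate two notions of polynomial time dimension [17], and make time bounded entropy depend on the order of the data [7]. Such a separation does not by itself give depth. For depth, every efficient observer must be beaten by another *efficient* observer.

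Our construction presents pairs $x,f(x)$ in a series of rotations, leading from the order in which they are easy to predict to the order in which they are hard. Whatever an observer knows about one rotation can be reused on the next at twice the cost. An observer who does so is always one step ahead, and its gains telescope. In the other direction, we show that under derandomization a shallow sequence behaves like a typical sample of its best predictor. Average-case inversion then works on each individual shallow sequence.

The closest earlier work on rearrangements concerns randomness. Nies and Stephan [18] showed that polynomial time randomness is preserved by honest polynomial time permutations if $\mathsf P=\mathsf{PSPACE}$, and is not preserved if $\mathsf{BPP}$ contains a superpolynomial deterministic time class. We borrow three techniques. Betting on estimated conditional expectations comes from Buhrman, van Melkebeek, Regan, Sivakumar and Strauss [5]. The passage from inversion to extrapolation is due to Impagliazzo and Luby [10] and Impagliazzo and Levin [9]. We hide messages by the martingale form of Kučera–Gács coding, due to Merkle and Mihailović [13] and studied with time bounds in [16].

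The proofs of four routine lemmas are in the appendix.

## 2 Preliminaries

We write $S[1..n]$ for the first $n$ bits of a string or sequence $S$, and $R\oplus A$ for $R[1]A[1]R[2]A[2]\ldots$. Logarithms are in base 2. The distance between distributions is the statistical distance, and $\mathrm{KL}$ is the Kullback–Leibler divergence. Circuits may have several outputs. The description length $|C|$ of a circuit is at least its number of inputs and its number of outputs.

The equality $\mathsf{prBPP}=\mathsf{prP}$ says that the acceptance probability of a circuit $C$ can be estimated within $1/k$ in deterministic time polynomial in $|C|$ and $k$. The same then holds for the mean of an efficiently computable function with polynomially bounded values.

**Definition 2.1** *An inverter is a polynomial time algorithm $I$ such that for every circuit $C$ and every $k\ge1$,*
$$\Pr\big[\,C(I(C,1^k,C(x)))=C(x)\,\big]\ge 1-1/k,$$
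*where the probability is over a uniform $x$ and the coins of $I$, if any. Auxiliary-input one-way functions exist if there is no probabilistic inverter.*

Up to the usual amplification, this is the notion of Ostrovsky and Wigderson [19]. An ordinary *one-way function* is a length preserving polynomial time function that every probabilistic polynomial time algorithm inverts with negligible probability.

We use two published results.

**Theorem 2.1 (Buhrman and Fortnow [3])** *Let $0<\alpha<1$. If a deterministic polynomial time algorithm distinguishes circuits that accept nothing from circuits that accept at least a fraction $\alpha$ of their inputs, then $\mathsf{prBPP}=\mathsf{prP}$.*

**Theorem 2.2 (Impagliazzo and Luby [10]; see [19] for auxiliary inputs)** *If there is a probabilistic inverter, then there is a probabilistic polynomial time algorithm $J$ such that, for all $C$ and $k$ and for uniform $x$, the pair $(J(C,1^k,C(x)),C(x))$ is within distance $1/k$ of $(x,C(x))$.*

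They have the following consequences.

**Lemma 2.1** *A deterministic inverter exists if and only if a probabilistic inverter exists and $\mathsf{prBPP}=\mathsf{prP}$.*

**Lemma 2.2** *Suppose a deterministic inverter exists. Then for every $C$ and $k$ there is a distribution $Q_{C,k}$ within distance $1/k$ of the output distribution of $C$, whose next-bit probabilities $Q_{C,k}(b\mid w)$ are dyadic rationals in $(0,1)$ computable in deterministic polynomial time from $(C,1^k,w,b)$.*

## 3 Polynomial depth and lossless reductions

Monotone polynomial time compression corresponds to polynomial time martingales [4], and hence to predictors. We work with the latter.

**Definition 3.1** *A predictor $\mu$ is a polynomial time algorithm that assigns to every string $w$ two dyadic rationals $\mu(0\mid w),\mu(1\mid w)\in(0,1)$ with sum 1.*

The probabilities $\mu(w)$ and $\mu(v\mid w)$ of strings are obtained by multiplication. The *code length* of $w$ is $L_\mu(w)=-\log\mu(w)$. The *advantage* of $\rho$ over $\mu$ on $w$ is $L_\mu(w)-L_\rho(w)$.

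**Definition 3.2** *A sequence $S$ is deep if for every predictor $\mu$ there is a predictor $\rho$ whose advantage over $\mu$ on $S[1..n]$ tends to infinity. Otherwise $S$ is shallow.*

*$S$ is a.e. (resp. i.o.) log-deep if for every predictor $\mu$ and every $a>0$ there is a predictor $\rho$ whose advantage is at least $a\log n$ for almost every (resp. infinitely many) $n$.*

The first rate is Bennett's, and the second is the one chosen in [14]. Like [2, 11, 6], we compare two observers on the same prefix. The definition in [14] instead compares the numbers of bits decoded from codes of the same length. That convention does not suit reductions that stretch a sequence, because where unpredictable bits are sparse, a single saved code bit is worth many decoded bits. Our equivalences are for Definition 3.2, and Corollary 5.1 returns to the convention of [14].

A *rule* is like a predictor, except that its probabilities may be any rationals in $[0,1]$.

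**Lemma 3.1** *For every rule $\rho$ there is a predictor $\rho'$ with $\rho'(w)\ge\rho(w)/2$ for all $w$.*

We therefore construct rules and treat them as predictors. The next lemma is the usual savings argument.

**Lemma 3.2** *For all predictors $\rho,\mu$ there is a predictor $\rho'$ such that, whenever $v$ is a prefix of $w$,*
$$\frac{\rho'(w)}{\mu(w)}\ge\frac18\sqrt{\frac{\rho(v)}{\mu(v)}}.$$

For an integer $a\ge0$, say that $\mu$ is *$a$-optimal* for $S$ if $\rho(S[1..n])=O(n^a\mu(S[1..n]))$ for every predictor $\rho$. By Lemma 3.2, $S$ is shallow exactly when it has a 0-optimal predictor. By definition, $S$ fails to be i.o. log-deep exactly when it has an $a$-optimal predictor for some $a$. In particular a shallow sequence is not log-deep in either sense.

**Definition 3.3** *$S$ is losslessly reducible to $T$ if there are an integer $c\ge2$ and a polynomial time machine $M$, mapping strings of length $n^c$ to strings of length $n$, such that for almost every $n$:*

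1. *Reduction: $M(T[1..n^c])=S[1..n]$.*
2. *Losslessness: every $x$ of length $n^{c^2}$ with $M(x)=S[1..n^c]$ begins with $T[1..n]$.*

The reductions of [14] are lossless with $c=2$, after cutting or padding their output. Indeed, if the output on $x$ is comparable with $S[1..n^2]$ in the prefix order, then it is comparable with the output on $T[1..n]$. Monotone injectivity then makes $x$ comparable with $T[1..n]$.

### 3.1 A complete permutation

Fix $0<\epsilon\le1/2$ and an integer $d$ with $5/(d+3)<\epsilon$, so that $d\ge8$. Divide the positions of a sequence into consecutive *epochs* $m=1,2,\ldots$. Epoch $m$ consists of $m^d$ *rounds*. Each round consists of $m+1$ *blocks* of length $2m$, numbered $0,\ldots,m$. Let $N_m$ be the number of positions before epoch $m$. Then $N_m=\Theta(m^{d+3})$, and $N_m\ge m$ for $m\ge2$.

The permutation $\Pi$ rotates block $i$ of every round by $i$ places, moving its first $i$ bits to its end. Thus a block $xy$ with $|x|=|y|=m$ is unchanged if $i=0$, and becomes $yx$ if $i=m$. Position $n$ moves by $O(n^{1/(d+3)})$ places, and $\Pi(T)$ is losslessly reducible to $T$.

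**Theorem 3.1** *The following are equivalent.*

1. *Whenever a deep sequence is losslessly reducible to $T$, the sequence $T$ is deep.*
2. *Whenever $\Pi(T)$ is deep, $T$ is deep.*
3. *Auxiliary-input one-way functions do not exist, and $\mathsf{prBPP}=\mathsf{prP}$.*
4. *A deterministic inverter exists.*

**Theorem 3.2** *Consider statements 1 and 2 with "i.o. log-deep" in place of "deep". Both hold if a deterministic inverter exists, and both fail if auxiliary-input one-way functions exist. Hence, if $\mathsf{prBPP}=\mathsf{prP}$, each is equivalent to the nonexistence of auxiliary-input one-way functions.*

The proofs occupy Sections 4 to 6.

## 4 Inversion implies the slow growth law

**Theorem 4.1** *Suppose a deterministic inverter exists. Let $S$ be losslessly reducible to $T$ with constant $c$. If $T$ has an $a$-optimal predictor, then $S$ has a $6ac^2$-optimal predictor.*

*Proof.* Let $I$ be the inverter, $M$ the reduction, and $\mu$ an $a$-optimal predictor for $T$. By Lemma 2.1, $\mathsf{prBPP}=\mathsf{prP}$. Put
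$$n_j=2^{c^j},\qquad T_j=T[1..n_j],\qquad S_j=S[1..n_j].$$
For almost every $j$ we have $M(T_{j+3})=S_{j+2}$, and every $x$ of length $n_{j+3}$ with $M(x)=S_{j+2}$ begins with $T_{j+1}$.

We first show that $T$ behaves like a sample from $\mu$.

**Lemma 4.1** *Let $R_j$, for $j\ge0$, be nonnegative rational functions on $\{0,1\}^{n_{j+3}}$, uniformly computable in polynomial time and bounded by a polynomial in $n_{j+3}$. Suppose that for every $u$ of length $n_j$, the $\mu$-mean of $R_j$ given the prefix $u$ is at most $1+2^{-j}$. Then $r_j=R_j(T_{j+3})$ satisfies*
$$\prod_{i\le j}r_i=O(n_{j+3}^{3a})\qquad\text{and}\qquad r_j=O(2^jn_{j+3}^a).$$

To prove the lemma, fix $j$ and write $N=n_{j+3}$ and $\delta=2^{-j}$. For $n_j\le|w|\le N$, let $h(w)$ be $\delta$ plus the $\mu$-mean of $R_j$ given the prefix $w$. Then $h\ge\delta$, and $h(w)=\sum_b\mu(b\mid w)h(wb)$ for $|w|<N$.

The distribution $\mu(\cdot\mid w)$ can be sampled exactly. So in time polynomial in $N$ we can compute a rational $g(w)$ within $\delta^2/(4N)$ of $h(w)$. Its relative error is at most $\delta/(4N)$. Define
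$$\sigma(b\mid w)=\frac{\mu(b\mid w)g(wb)}{\mu(0\mid w)g(w0)+\mu(1\mid w)g(w1)}\ \ge\ \Big(1-\frac{\delta}{2N}\Big)\mu(b\mid w)\frac{h(wb)}{h(w)}.$$
We have $h(T_j)\le1+2\delta$ and $h(T_{j+3})\ge r_j$. Hence, between $T_j$ and $T_{j+3}$, the ratio $\sigma/\mu$ is multiplied by at least
$$\frac{1-\delta/2}{1+2\delta}\,r_j .$$
The product over all $j$ of the fractions in this bound is positive.

Fix a residue class modulo 3. For $j$ in this class the intervals $[n_j,n_{j+3})$ are disjoint and consecutive, so the definitions above, with $\mu$ used before the first interval, form a single rule. It runs in polynomial time because $N\le|w|^{c^3}$. Since $\mu$ is $a$-optimal,
$$\prod_{i\le j,\ i\equiv j\ (\mathrm{mod}\ 3)}r_i=O(n_{j+3}^a).\tag{1}$$
Multiplying (1) for $j$, $j-1$ and $j-2$ gives the first claim. For the second, apply (1) to the functions $1+2^{-j-1}R_j$. They satisfy the hypotheses and are all at least 1. This proves the lemma. □

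We now construct a predictor for $S$. Let $K_j=n_{j+3}^{a+2}$ and $k_j=2^jK_j$. By the second claim of the lemma, every family to which it applies satisfies
$$r_j<K_j\quad\text{for almost every }j.\tag{2}$$

Given $u$ of length $n_j$, we can construct in polynomial time a circuit $G_u$ that samples an extension of $u$ to length $n_{j+3}$ according to $\mu$. Let $C_u=M\circ G_u$. Let $Q_u=Q_{C_u,k_j}$ be the distribution on $\{0,1\}^{n_{j+2}}$ given by Lemma 2.2. For $y$ of length $n_{j+2}$ put
$$X(u,y)=G_u\big(I(C_u,1^{k_j},y)\big).$$

*Recovering $T$ from $S$.* For $x$ of length $n_{j+3}$, write $u=x[1..n_j]$ and $y=M(x)$. Consider the function of $x$ that equals $K_j$ if $M(X(u,y))\ne y$, and equals 0 otherwise. Its mean given any $u$ is at most $K_j/k_j\le1$. By (2) it vanishes at $T_{j+3}$ for almost every $j$. By losslessness there is therefore a $j_0$ such that
$$X(T_j,S_{j+2})\text{ begins with }T_{j+1}\quad\text{for all }j\ge j_0.\tag{3}$$

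*The predictor.* On input $w$ with $n_{j+1}\le|w|<n_{j+2}$ and $j\ge j_0$, the predictor $\nu$ starts from the fixed string $u_{j_0}=T_{j_0}$ and computes
$$u_{i+1}=X(u_i,w[1..n_{i+2}])[1..n_{i+1}]\qquad(j_0\le i<j).$$
It outputs $\nu(b\mid w)=Q_{u_j}(b\mid w)$. On shorter inputs it outputs $1/2$. The running time is polynomial in $|w|$. If $w$ is a prefix of $S$, then $u_j=T_j$ by (3).

*Optimality.* Let $\rho$ be any predictor. With $u$ and $y$ obtained from $x$ as above, and $y'=y[1..n_{j+1}]$, define
$$R_j(x)=\min\Big\{K_j,\ \frac{\rho(y)/\rho(y')}{Q_u(y)/Q_u(y')}\Big\}.$$
Fix $u$. If $y$ were drawn from $Q_u$, the quotient would have mean 1. The true distribution of $y$ is within $1/k_j$ of $Q_u$. So $R_j$ has mean at most $1+K_j/k_j=1+2^{-j}$, and Lemma 4.1 applies.

By (2), the truncation is inactive at $T_{j+3}$ for almost every $j$. Thus, for almost every $j$, the number $r_j$ is exactly the factor by which $\rho/\nu$ changes between $S_{j+1}$ and $S_{j+2}$. All $r_j$ are positive, so the lemma gives
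$$\rho(S_{j+2})/\nu(S_{j+2})=O(n_{j+3}^{3a}).$$
This holds for every predictor, and in particular for the predictor $\rho'$ that Lemma 3.2 associates with $\rho$ and $\nu$. For $n_{j+1}<n\le n_{j+2}$ we conclude that
$$\frac{\rho(S[1..n])}{\nu(S[1..n])}\le64\Big(\frac{\rho'(S_{j+2})}{\nu(S_{j+2})}\Big)^2=O(n_{j+3}^{6a})=O(n^{6ac^2}).\qquad\square$$

## 5 One-way functions create depth

### 5.1 The shift rule

Fix a predictor $\mu$, a string $H$ of length $N_m$, and a function $f:\{0,1\}^m\to\{0,1\}^m$. Let $P$ be the distribution of $xf(x)$ for uniform $x$. A *random $f$-epoch* $Z$ is obtained by drawing all the blocks of epoch $m$ independently from $P$. We write $z_{t,i}$ for block $i$ of round $t$.

The predictor $\mu$ reads $\Pi(HZ)$. Let $w_{t,i}$ be what it has read before block $(t,i)$. For $z\in\{0,1\}^{2m}$ define
$$q_{t,i}(z)=\mu\big(z\text{ rotated by }i\text{ places}\mid w_{t,i}\big).$$
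This is the belief of $\mu$ about the unrotated block $z_{t,i}$. Call round $t$ *exposed* if $q_{t,m}$ is within distance $2/m$ of $P$.

**Lemma 5.1** *Fix an epoch in which round $t$ is exposed. Let $y=f(x)$ for a fresh uniform $x$, and draw $x'\in\{0,1\}^m$ from $\mu(\cdot\mid w_{t,m}y)$. Then $f(x')=y$ with probability at least $1-4/m$.*

*Proof.* The distribution of $x'y$ is obtained from $q_{t,m}$ by replacing the marginal of its second half with that of $P$. This changes it by at most $2/m$. It is therefore within $4/m$ of $P$, under which $f(x')=y$ always holds. □

If no round is exposed, $\mu$ can be improved. Let $\gamma=2^{-m}$. For a distribution $q$ on $\{0,1\}^{2m}$ put $\tilde q(z)=(1-\gamma)q(z)+\gamma2^{-2m}$. Set $q_{t,-1}=P$.

**Definition 5.1** *The shift rule for $\mu$ and $f$ predicts the bits of block $(t,i)$ of $\Pi(HZ)$ as if $z_{t,i}$ had distribution $\tilde q_{t,i-1}$.*

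The shift rule runs in polynomial time, given an efficient way to evaluate $f$. For $i=0$ this is clear, since $x$ precedes $f(x)$. For $i\ge1$, rotation by $i$ places differs from rotation by $i-1$ places by moving one bit from the front to the end. So under $q_{t,i-1}$, the probability that the block rotated by $i$ places begins with $v$, where $|v|<2m$, is
$$\mu(0v\mid w_{t,i-1})+\mu(1v\mid w_{t,i-1}).$$
The probability of a whole block is a single value of $\mu(\cdot\mid w_{t,i-1})$.

Since $\tilde q\ge2^{-3m}$, the shift rule spends at most $3m$ code bits on any block.

**Lemma 5.2** *Let $m$ be sufficiently large, depending only on $d$. With probability at least $1-\exp(-m/576)$ over $Z$, both of the following hold.*

1. *On every initial part of the epoch, the advantage of the shift rule over $\mu$ is at least $-m^{d-2}$.*
2. *If no round is exposed, its advantage on the whole epoch is at least $m^{d-2}$.*

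*Proof.* Let $K=m^d$ and
$$Y_{t,i}=\log\frac{\tilde q_{t,i-1}(z_{t,i})}{\tilde q_{t,i}(z_{t,i})},\qquad \Delta_{t,i}=\mathrm{KL}(P\,\|\,\tilde q_{t,i})\ge0.$$
We have $|Y_{t,i}|\le3m$. Since $\tilde q\ge(1-\gamma)q$, the advantage on block $(t,i)$ is at least $Y_{t,i}-2\gamma$. For the same reason $\Delta_{t,-1}\le2\gamma$.

Both distributions in $Y_{t,i}$ are determined by the earlier blocks, and $z_{t,i}$ is a fresh sample from $P$. The conditional mean of $Y_{t,i}$ given the earlier blocks is therefore
$$\Delta_{t,i}-\Delta_{t,i-1}.$$
These means telescope. Over blocks $0,\ldots,i$ of a round they sum to $\Delta_{t,i}-\Delta_{t,-1}\ge-2\gamma$. If round $t$ is not exposed, then $\tilde q_{t,m}$ is at distance at least $2/m-\gamma\ge1/m$ from $P$. Pinsker's inequality gives $\Delta_{t,m}\ge2/m^2$, so the means over that round sum to at least $2/m^2-2\gamma$.

Subtracting the conditional means from the $Y_{t,i}$ leaves at most $2Km$ martingale differences, each bounded by $6m$. By the maximal form of Azuma's inequality, the probability that some partial sum of them falls below $-K/(2m^2)$ is at most
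$$\exp\Big(-\frac{K^2/(4m^4)}{2\cdot2Km\cdot36m^2}\Big)=\exp\Big(-\frac{K}{576m^7}\Big)\le\exp(-m/576).$$

Suppose this does not happen. All the terms involving $\gamma$ add up to $o(1)$, and an incomplete block costs at most $3m$. The advantage is thus never below $-K/(2m^2)-3m-o(1)$. If no round is exposed, it ends at $2K/m^2-K/(2m^2)-o(1)$ or more. Both claims follow. □

### 5.2 A random process with deep output

**Theorem 5.1** *Let $f$ be a one-way function. Let $T$ consist of independent random $f$-epochs for $m=1,2,\ldots$, and let $S=\Pi(T)$. With probability 1, the sequence $T$ is shallow, and for every predictor $\mu$ there is a predictor $\rho$ such that*
$$L_\mu(S[1..n])-L_\rho(S[1..n])\ge n^{1-\epsilon}\quad\text{for almost every }n.$$

*Proof.* Let $\pi$ be the rule that gives probability $1/2$ to each bit in the first half of a block, and predicts the second half with certainty by evaluating $f$. Then $T$ has distribution $\pi$. For each predictor $\sigma$, the ratio $\sigma(T[1..n])/\pi(T[1..n])$ is a nonnegative supermartingale, so it is bounded with probability 1. There are countably many predictors. Hence $\pi$ is almost surely 0-optimal for $T$.

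Fix $\mu$, and let $\rho$ follow the shift rule in every epoch. Let $p_m$ be the probability that epoch $m$ has an exposed round. To invert $f$ at length $m$, sample the first $m$ epochs and try the procedure of Lemma 5.1 at every round of the last one. This succeeds with probability at least $p_m(1-4/m)$, so $p_m$ is negligible.

By the Borel–Cantelli lemma, with probability 1 almost every epoch has no exposed round and satisfies the conclusions of Lemma 5.2. At a position $n$ in epoch $m$, the advantage of $\rho$ is then at least
$$\sum_{l<m}l^{d-2}-m^{d-2}-O(1)=\Omega(m^{d-1}).$$
Since $n=O(m^{d+3})$, this exceeds $n^{1-\epsilon}$ for large $n$. Intersecting over all $\mu$ finishes the proof. □

This example also applies to depth exactly as defined in [14]. There, $i_{D,j}$ is the number of bits that a Poly-compression with decompressor $D$ recovers from $j$ code bits. A sequence is *a.e. monotone-Poly-deep* if for every $D$ and $a>0$ there is a $D'$ with $i_{D',j}-i_{D,j}\ge a\log i_{D',j}$ for almost every $j$. In terms of code lengths, the correspondence of [4], as stated in [14, Lemma A.2], says the following for any sequence $X$.

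- (i) For every predictor $\mu$, some Poly-compression of $X$ satisfies $L_\mu(X[1..i_{D,j}])\ge j-O(1)$.
- (ii) For every Poly-compression of $X$, some predictor $\mu$ satisfies $L_\mu(X[1..i_{D,j}])\le j+O(1)$.

**Corollary 5.1** *If one-way functions exist, there is a sequence $T$ such that $\Pi(T)$ is a.e. monotone-Poly-deep and $T$ is not.*

*Proof.* Take $T$, $S$ and $\pi$ from Theorem 5.1. Almost surely every predictor needs $\Omega(n)$ code bits for the first $n$ bits of either sequence, as each possible prefix has probability $2^{-\Omega(n)}$. So the cap on decompression in [14] plays no role.

Let $D$ be obtained from $\pi$ by (i), and let $D'$ be any compression of $T$. By (ii) and the optimality of $\pi$,
$$L_\pi(T[1..i_{D,j}])\ge j-O(1),\qquad L_\pi(T[1..i_{D',j}])\le j+O(1).$$
Choose $j=L_\pi(T[1..n])$ with $n$ in the middle of the first half of a long block. Near $n$, each bit adds 1 to $L_\pi$, so $i_{D',j}-i_{D,j}\le O(1)$. There are infinitely many such $j$. Hence $T$ is not a.e. monotone-Poly-deep.

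Now let $D$ be any compression of $S$. Take $\mu$ from (ii), the shift rule $\rho$ for $\mu$, and $D'$ from (i) applied to $\rho$. For $i=i_{D,j}$ and $i'=i_{D',j}$ we get
$$L_\rho(S[1..i'])-L_\rho(S[1..i])\ge\sqrt i-O(1).$$
So $i'>i$ for almost every $j$. The rule $\rho$ spends at most $3m$ bits on a block of length $2m$, so the left side is at most $\frac32(i'-i)+O(i'^{1/11})$. Thus either $i'\ge2i$, or $i'-i=\Omega(\sqrt{i'})$. In both cases $i'-i\ge a\log i'$ for almost every $j$. □

## 6 The slow growth law implies inversion

With an auxiliary-input one-way function, the hard circuits may be rare and hard to find. We write them into $T$ itself, in a way that keeps $T$ shallow.

### 6.1 Hiding circuits in a shallow sequence

Fix a list $\sigma_1,\sigma_2,\ldots$ of all predictors, such that $\sigma_e(b\mid w)$ is computable from $(e,w,b)$ in time $(|w|+2)^{O(e)}$. It is obtained by clocking machines and replacing invalid outputs by $1/2$. We let $\sigma_e$ depend only on the exponent of 2 in $e$. Each predictor $\mu$ then has an infinite arithmetic progression $E_\mu$ of indices $e$ with $\sigma_e=\mu$.

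Let $\xi$ be a positive function on strings with $\xi(w)=\xi(w0)+\xi(w1)$. Given $w$, let $s=\lceil2\log(|w|+2)\rceil$. Order the strings $v\in\{0,1\}^s$ by increasing $\xi(wv)$, breaking ties lexicographically. The first two are the *candidates* at $w$. Each satisfies $\xi(wv)\le\xi(w)/(2^s-1)$. Appending a candidate therefore multiplies $2^{|w|}\xi(w)$ by at most
$$\frac{(|w|+2)^2}{(|w|+2)^2-1}.\tag{4}$$
The product of (4) over all lengths $|w|\ge0$ is 2.

We construct $T$ in stages $e=1,2,\ldots$. Stage $e$ starts at an epoch boundary $\ell_e$, where $\ell_1=0$. It uses the function
$$\xi_e=\sum_{i\le e}2^{-i-\ell_i}\sigma_i$$
and a circuit $C_e$ that we are free to choose. The stage has three steps.

*Step 1: the message.* Write a self-delimiting description of $C_e$, one bit at a time. For 0 append the first candidate for $\xi_e$, and for 1 append the second.

A fixed machine with a clock, the *decoder*, reads $T$ from left to right, at most one bit per step. Knowing $\ell_1,\ldots,\ell_e$, it recomputes the candidates, recovers $C_e$, prints it, and announces that it has done so. Let $m_e$ be the total number of steps it has made at this announcement. It then sets $\ell_{e+1}=N_{m_e+1}$, moves to that position, and continues.

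We have $m_e\ge|C_e|$. The message ends before epoch $m_e$, because $N_{m_e}\ge m_e$. Let $f_e:\{0,1\}^{m_e}\to\{0,1\}^{m_e}$ be the function computed by $C_e$, with surplus inputs ignored and outputs padded with zeros. Epoch $m_e$ will consist of blocks $xf_e(x)$.

Call a position *free* unless it lies in the second half of a block in one of the epochs $m_1,m_2,\ldots$. Let $F(w)$ be the number of free positions of $w$, and define the *capital*
$$W_e(w)=2^{F(w)}\xi_e(w).$$
To choose a free bit *greedily* is to take the value with smaller $\xi_e$, or 0 in a tie. Neither a greedy bit nor a bit that is not free increases the capital.

*Step 2: waiting.* Append greedy bits until epoch $m_e$ begins.

*Step 3: the epoch.* Fill epoch $m_e$ with blocks $xf_e(x)$, in any way that multiplies the capital by at most $(1-2^{-e-1})^{-1}$.

Step 3 leaves considerable freedom. Appending blocks with independent uniform $x$ does not increase the expected capital. So we have the following property.

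**(A)** *Every set of continuations by whole blocks that has probability at least $1-2^{-e-1}$ contains one that multiplies the capital by at most $(1-2^{-e-1})^{-1}$.*

Suppose that the first $e-1$ stages are fixed. For a circuit $C$, let $m(C)$ be the value of $m_e$ when $C_e=C$, and let $H(C)$ be the string obtained after Step 2. The function $\xi_e$ is a fixed finite mixture of predictors, and there are polynomially many strings to compare for each message bit. This gives a second property.

**(B)** *$m(C)$ is bounded by a polynomial in $|C|$, and $H(C)$ is computable from $C$ in polynomial time.*

The polynomials in (B) depend on $e$ and on the earlier stages. The next property is uniform over all stages.

**(C)** *Given the first $N_m$ bits of $T$ or of $\Pi(T)$, one can decide in time polynomial in $m$ whether $m=m_e$ for some $e$, and if so find $e$ and $C_e$.*

Indeed, it suffices to undo $\Pi$ if necessary and run the decoder for $m$ steps.

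**Lemma 6.1** *Every sequence $T$ constructed in this way is shallow.*

*Proof.* By (C), there is a rule $\pi$ that gives probability $1/2$ to each free bit of $T$ and predicts the other bits with certainty. On prefixes of $T$ we have $\pi(w)=2^{-F(w)}$.

Passing from $W_{e-1}$ to $W_e$ at length $\ell_e$ adds at most $2^{-e}$ to the capital. All the messages together multiply it by at most 2, by (4). The product of the factors from Step 3 converges. So the capital is bounded at the lengths $\ell_e$.

For $e\ge i$ we have $W_e\ge2^{-i-\ell_i}\sigma_i/\pi$. Thus $\sigma_i/\pi$ is bounded at infinitely many lengths, and no predictor has an advantage over $\pi$ that tends to infinity. □

### 6.2 Depth from auxiliary-input one-way functions

**Theorem 6.1** *If auxiliary-input one-way functions exist, there is a shallow sequence $T$ with the following property. For every predictor $\mu$, some predictor has advantage at least $n^{1-\epsilon}$ over $\mu$ on $\Pi(T)[1..n]$ for infinitely many $n$.*

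*Proof.* Consider stage $e$, and let $\eta=2^{-e-2}$. For a circuit $C$, apply Section 5.1 with the predictor $\sigma_e$, the string $H(C)$, and the function computed by $C$ on $m(C)$ bits. Let $p(C)$ be the probability that some round is exposed.

We claim that $p(C)<\eta$ for arbitrarily long circuits $C$. Otherwise the following algorithm is a probabilistic inverter. On input $(C,1^k,y)$, pad $C$ with unused gates until it is long enough that $p(C)\ge\eta$, and that $m=m(C)$ satisfies $m\ge5k$ and $(1-\eta)^m\le1/m$. Compute $H(C)$, and sample $m$ independent random epochs following it. Try the procedure of Lemma 5.1, on $y$ padded with zeros, at every round of each sample. Output any preimage found. By (B) this takes polynomial time. It fails with probability at most $1/m+4/m\le1/k$. This proves the claim.

Choose $C_e$ with $p(C_e)<\eta$, and so long that Lemma 5.2 applies and $\exp(-m_e/576)<\eta$. With probability at least $1-2^{-e-1}$, a random $f_e$-epoch gives the shift rule an advantage of at least $m_e^{d-2}$ over $\sigma_e$. By (A) we can use such an epoch in Step 3. The resulting sequence $T$ is shallow by Lemma 6.1.

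Given $\mu$, let $\rho$ follow the shift rule for $\mu$ and $f_e$ in the epochs $m_e$ with $e\in E_\mu$, and copy $\mu$ everywhere else. By (C), and since $|C_e|\le m_e$, this takes polynomial time. Each of these epochs contributes a positive advantage. So for $e\in E_\mu$, the total advantage at $n=\ell_{e+1}=O(m_e^{d+3})$ is at least $m_e^{d-2}$. For large $e$ this exceeds $n^{1-\epsilon}$, by the choice of $d$. □

### 6.3 Depth from the failure of derandomization

**Theorem 6.2** *If $\mathsf{prBPP}\ne\mathsf{prP}$, there is a shallow sequence $T$ such that $\Pi(T)$ is deep.*

*Proof.* Consider stage $e$. For a circuit $C$ with one output, continue $H(C)$ through epoch $m(C)$, choosing all free bits greedily. Let $x(C)$ be the first half of the last block. By (B), $x(C)$ is computable in polynomial time.

Some $C$ accepts at least a fraction $1-2^{-e-1}$ of its inputs and rejects $x(C)$. Otherwise, evaluating $C$ at $x(C)$ would give $\mathsf{prBPP}=\mathsf{prP}$ by Theorem 2.1. Let $C_e$ be such a circuit, and fill all but the last block of the epoch greedily.

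In $\Pi(T)$ the last block will read $f_e(x)x$, so its first bit is $C_e(x)$. Let $\beta$ be the value of this bit that $\sigma_e$ considers less likely, or 0 in a tie. It depends only on the earlier blocks. We arrange that $C_e(x)=\beta$. If $\beta=0$, take $x=x(C_e)$, which does not increase the capital. If $\beta=1$, take an accepted $x$ given by (A). Either choice is allowed in Step 3, so $T$ is shallow.

Given $\mu$, let $\rho$ copy $\mu$, except at the first bit of the last block of each epoch $m_e$ with $e\in E_\mu$. There it gives probability 1 to $\beta$. By (C) this is a polynomial time rule. Its advantage on $\Pi(T)$ never decreases, and grows by at least 1 in each of these epochs. □

*Proof of Theorems 3.1 and 3.2.* In Theorem 3.1, statement 1 implies statement 2 because $\Pi$ is a lossless reduction. Statement 2 implies statement 3 by Theorems 6.1 and 6.2, since an i.o. log-deep sequence is deep. Statements 3 and 4 are equivalent by Lemma 2.1. Statement 4 implies statement 1 by Theorem 4.1 with $a=0$.

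Theorem 3.2 follows from Theorem 4.1 with arbitrary $a$, from Theorem 6.1, and from Lemma 2.1. □

We do not know whether a deterministic inverter also suffices for the slow growth law for a.e. log-depth. By Theorem 5.1, that law fails if one-way functions exist.

## 7 The slow growth law fails without losslessness

A reduction that discards information can create depth with no complexity assumption. As in the example of a dishonest permutation in [18], the reason is that bits which look random at the start of a sequence may become predictable when they are met much later.

**Theorem 7.1** *There are sequences $R$ and $A$ such that $R\oplus A$ is shallow and $A$ is a.e. log-deep.*

*Proof.* Let $\sigma_e'$ predict uniformly on the first $2^e$ bits and follow $\sigma_e$ afterwards. The mixture $\xi=\sum_e2^{-e}\sigma'_e$ dominates every predictor up to a constant factor. It is computable on strings of length $\ell$ in time $\ell^{O(\log\ell)}$.

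Let $g(0)=0$ and $g(k)=k+2^{\lceil\sqrt k\rceil}$ for $k\ge1$. Given $R$, define $A[g(k)]=R[k]$ for $k\ge1$, and let all other bits of $A$ be 0.

We construct $R$ in steps $e=1,2,\ldots$. Suppose that $R[1..\ell]$ is defined, and that the two candidates for $\xi$ at this string have length $s$. They give two different values to the stretch $A[g(\ell)+1..g(\ell+s)]$. Append the candidate whose stretch receives the smaller probability from $\sigma_e$ after $A[1..g(\ell)]$, taking the first in a tie. This probability is at most $1/2$.

We show that $A$ is a.e. log-deep. Given $\mu$, let $\rho$ predict the stretches with $e\in E_\mu$ with certainty, and copy $\mu$ elsewhere. It reads $R[1..\ell]$ from $A[1..g(\ell)]$ and repeats the choice above. This takes time polynomial in $g(\ell)$, because $\ell^{O(\log\ell)}=O(g(\ell))$ and $g(\ell+s)=O(g(\ell))$.

The advantage of $\rho$ never decreases, and grows by at least 1 on each of these stretches. The first $n$ bits of $A$ contain $\Theta(\log^2n)$ bits of $R$, and hence $\Omega(\log^2n/\log\log n)$ stretches. A constant fraction of them have $e\in E_\mu$. So the advantage is $\omega(\log n)$.

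It remains to show that $R\oplus A$ is shallow. The prefix $A[1..n]$ is computable from $R[1..n]$ in polynomial time. Let $\pi$ give probability $1/2$ to each bit of $R$ and predict the bits of $A$ with certainty. Any predictor $\sigma$ for $R\oplus A$ yields a predictor $\sigma^*$ for $R$, which inserts the bits of $A$ by itself, and
$$\sigma((R\oplus A)[1..2n])\le\sigma^*(R[1..n])=O(\xi(R[1..n])).$$
By (4), at the end of every step we have $\xi(R[1..n])\le2\cdot2^{-n}=2\,\pi((R\oplus A)[1..2n])$. Thus $\sigma/\pi$ is bounded at infinitely many lengths. □

# A Appendix

*Proof.* (of Lemma 2.1) Let $I$ be a deterministic inverter. If $C$ accepts at least half of its inputs, then $I(C,1^3,1)$ must be an accepted input. Theorem 2.1 gives $\mathsf{prBPP}=\mathsf{prP}$.

Conversely, run a probabilistic inverter with parameter $2k$, and suppose it uses $r\ge1$ coins. By Markov's inequality, for all but a fraction $1/k$ of the inputs $x$, it inverts $C(x)$ with probability at least $1/2$. Success can be checked. Fix the coins one at a time, estimating both conditional success probabilities within $1/(8r)$ and taking the larger estimate. The success probability drops by at most $1/4$ in total. It remains positive, so the final choice of coins succeeds. □

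*Proof.* (of Lemma 2.2) Let $C$ have $m$ outputs and output distribution $P$. Let $C_i$ compute its first $i$ outputs, and put $k'=2mk$. For $w$ of length $i<m$, let $p(w)$ be the probability that bit $i+1$ of $C(J(C_i,1^{k'},w))$ is 1. By Theorem 2.2, the mean of $|p(w)-P(1\mid w)|$ over $w$ drawn from $P$ is at most $1/k'$.

By Lemma 2.1 we can deterministically compute a dyadic rational in $(0,1)$ within $1/k'$ of $p(w)$. Take it as $Q_{C,k}(1\mid w)$. Coupling $P$ and $Q_{C,k}$ one bit at a time shows that their distance is at most $2m/k'=1/k$. □

*Proof.* (of Lemma 3.1) Let $\theta=2^{-|w|-2}$. Choose a dyadic $\rho'(1\mid w)$ within $\theta/4$ of $(1-\theta)\rho(1\mid w)+\theta/2$. Then $\rho'(b\mid w)>(1-\theta)\rho(b\mid w)$ for both values of $b$. Finally, $\prod_{n\ge0}(1-2^{-n-2})\ge1/2$. □

*Proof.* (of Lemma 3.2) For $k\ge0$, let $\rho_k$ follow $\rho$ until $\rho/\mu$ first reaches $4^k$ or more, and follow $\mu$ from then on. Consider the mixture $\sum_k2^{-k-1}\rho_k$. On any input only polynomially many $\rho_k$ have switched, and the others agree with $\rho$. So the mixture is a rule.

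Let $r\ge1$ be the maximum of $\rho/\mu$ over the prefixes of $w$, and choose $k$ with $4^k\le r<4^{k+1}$. The ratio of the mixture to $\mu$ at $w$ is at least $2^{-k-1}4^k\ge\sqrt r/4$. Now apply Lemma 3.1. □
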